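\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{algorithmbox}{\begin{mdframed}\begin{algorithm}}{\end{algorithm}\end{mdframed}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\mathbf T}
\newcommand{\bS}{\mathbf S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\normc}[1]{\norm{#1}_{\mathrm{col}}}
\newcommand{\iprod}[1]{\langle#1\rangle}
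\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\polylog}{polylog}

\title{Overcomplete order-3 tensor decomposition\\ in rectangular matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that decomposes a random third-order tensor over $\R^d$
of rank up to $d^{3/2}/\log^{10}d$, to any inverse-polynomial accuracy, in time $O(d^{3.56})$.
With schoolbook matrix multiplication it takes time $\tO(d^{4.5})$.

The fastest earlier algorithm for such ranks [Ding, d'Orsi, Liu, Steurer, Tiegel 2022] takes time
$O(d^{6.05})$, which the matrix multiplication bounds of 2026 reduce to $O(d^{5.79})$.
Our exponent is that of the single matrix product which builds the tensor from its components.

The algorithm never lifts the tensor to a higher order. It raises the hidden coefficients of a few
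slices to a logarithmic power, which makes them sparse, and then finds each component in the
intersection of three such slices. Until the final refinement, every contraction runs over a new
block of coordinates. This reduces most of the analysis to scalar concentration.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In tensor decomposition we observe
\[
\bT=\sum_{i\in[n]}a_i^{\otimes3}\in(\R^d)^{\otimes 3}
\]
and look for the components $a_i$. The problem underlies the method of moments for many latent
variable models. The components can remain identifiable in the \emph{overcomplete} case $n>d$,
but simultaneous diagonalization no longer finds them. The standard test case for overcomplete
algorithms draws the $a_i$ independently and uniformly from the unit sphere.

In this model Anandkumar, Ge and Janzamin \cite{AGJ14} showed that local methods converge from a
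warm start for $n\le d^{3/2}/\polylog d$. Without a warm start, the same rank was reached through
sum-of-squares, first in quasi-polynomial time \cite{GM15} and then in polynomial time
\cite{MSS16}; see also \cite{KP20}. There is good evidence that the exponent $3/2$ is final for
polynomial time. Low-degree polynomials fail above it on a close variant of the problem
\cite{Wei23}, and the recent algorithm of Jha, Mazzali and Xu \cite{JMX26}, which passes it for
Rademacher components, takes superpolynomial time.

This leaves the question of how fast the problem can be solved below the threshold.
Hopkins, Schramm, Shi and Steurer \cite{HSSS16} recover all components in time $\tO(nd^{3.257})$,
but only for $n\le d^{4/3}/\polylog d$. Ding, d'Orsi, Liu, Steurer and Tiegel \cite{DdLST22} cover
the whole range $n\le d^{3/2}/\polylog d$. Their randomized spectral algorithm has error
$\tO(\sqrt n/d)$, and its cost is that of multiplying an $nd^2\times d^2$ matrix by a
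$d^2\times d^2$ matrix. At the top of the range this was $O(d^{6.05})$. With the recent bounds for
matrix multiplication \cite{Ope26,Uzn26,AvdBZ26} it is $O(d^{5.79})$. To our knowledge no faster
algorithm was known at these ranks.

We lower the exponent by more than two. Let $\omega(a,b,c)$ be the exponent of multiplying an
$n^a\times n^b$ matrix by an $n^b\times n^c$ matrix, and put
\[
\tau=\omega(2/3,\,1,\,4/3)<2.373
\]
(see Appendix~\ref{app:mm} for the numerical bound). From now on $n$ is only an upper bound on the
number $r$ of components, which the algorithm need not know.

\begin{theorem}[Decomposition in rectangular matrix multiplication time]\label{thm:main}
Let $d\le n\le d^{3/2}/\log^{10}d$ and $1\le r\le n$. Let $\bT=\sum_{i\in[r]}a_i^{\otimes3}$, with
$a_1,\dots,a_r$ independent and uniform on the unit sphere of $\R^d$. There is a deterministic
algorithm that takes $\bT$, $n$ and $\eta\in(0,1/2)$ and, with probability $1-o(1)$ over the
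components, outputs $b_1,\dots,b_r$ such that, for some permutation $\pi$,
\[
\norm{a_i-b_{\pi(i)}}\le\eta\qquad\text{for all }i\in[r].
\]
It reads $\tO(n^2)$ entries of $\bT$ and runs in time $n^{\tau+o(1)}\log(1/\eta)$. With schoolbook
matrix multiplication it runs in time $\tO(n^3\log(1/\eta))$.
\end{theorem}

Ranks below $d$ are covered by taking $n=d$. For $n=d^{3/2}/\polylog d$ and inverse-polynomial
$\eta$, the running times compare as follows, up to factors $d^{o(1)}$.
\begin{center}
\begin{tabular}{l|cc}
 & \cite{DdLST22} & Theorem~\ref{thm:main}\\\hline
schoolbook multiplication & $d^{7.5}$ & $d^{4.5}$\\
fast multiplication (Appendix~\ref{app:mm}) & $d^{5.79}$ & $d^{3.56}$\\
size of the largest matrix multiplied & $d^{5.5}$ & $d^{3.5}$
\end{tabular}
\end{center}
The gain does not come from progress on matrix multiplication. The bound of \cite{DdLST22} is at
least $nd^4$ whatever the exponents are, while our schoolbook bound is at most $\tO(nd^3)$.
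At the top of the range our time is $d^{\omega(1,3/2,2)+o(1)}$. This is also the cost of computing
$\bT$ from known components as the product of a $d\times n$ and an $n\times d^2$ matrix.
At smaller ranks the time depends only on $n$. It is $O(d^{3.17})$ at the rank $d^{4/3}$ of
\cite{HSSS16}, and it is sublinear in the size of the tensor for $n\le d^{1.26}$.

As in \cite{DdLST22}, time means the number of operations on real numbers. The result is
asymptotic, and we have not optimized the logarithmic factors.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Organization.}
Section~\ref{sec:techniques} explains the ideas and their origins. Section~\ref{sec:algorithm}
states the algorithm. Sections~\ref{sec:powering}, \ref{sec:isolation} and~\ref{sec:full} prove
its three steps correct, and Section~\ref{sec:time} bounds its running time. The appendices contain
the routine concentration bounds and the numerical exponents.

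\paragraph{Notation for matrices and tensors.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\normf{\cdot}$ for the Frobenius
norm. The $i$-th column of $P$ is $P_i$, and $\normc{P}=\max_i\norm{P_i}$. Restrictions to index
sets are written $x[I]$, $X[I,J]$ and $\bT[I,J,K]$. The vector $c_{-i}$ is $c$ with its $i$-th
entry set to zero. The matrix $\Diag(v)$ is diagonal with entries $v$, and $\dg(C)$ and $\off(C)$
are the diagonal and off-diagonal parts of $C$. The entrywise product is $\circ$. The Khatri--Rao
product $P\odot Q$ has columns $P_i\otimes Q_i$, so that
\[
(P\odot Q)^\top(P'\odot Q')=(P^\top P')\circ(Q^\top Q').
\]
To \emph{normalize} a matrix is to scale each column to unit length.

\begin{fact}\label{fact:la}
Let $P,Q,R$ have the same number of columns, and let $x,y\neq0$.
\begin{enumerate}
\item[(a)] $\norm{P\odot Q}=\norm{Q\odot P}\le\normc{P}\norm{Q}$.
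\item[(b)] $\normf{P(Q\odot R)^\top}$ is symmetric in $P,Q,R$ and is at most
$\normf{P}\norm{Q\odot R}$.
\item[(c)] $\bigl\lVert x/\norm x-y/\norm y\bigr\rVert\le2\norm{x-y}/\norm y$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), $\norm{(P\odot Q)v}=\normf{P\Diag(v)Q^\top}\le\normc P\norm v\norm Q$. The quantity in (b)
is the Frobenius norm of $\sum_iP_i\otimes Q_i\otimes R_i$. For (c), use the triangle inequality
through $x/\norm y$.
\end{proof}

\paragraph{Notation for probability and asymptotics.}
Logarithms are natural unless a base is shown, and $d$ is sufficiently large. The symbol $\tO$
hides powers of $\log d$. All asymptotic bounds are uniform in the indices and iteration numbers
involved. ``With high probability'' means with probability $1-o(1)$. Arithmetic operations,
comparisons, square roots and accesses to $\bT$ have unit cost.

\section{Techniques}\label{sec:techniques}

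This section is informal. Think of $r=n\approx d^{3/2}$, and let $A$ have columns $a_i$.

\paragraph{Computing with hidden coefficients.}
A slice of $\bT$ has the form $A\Diag(g)A^\top$, where $g$ is a row of $A$. All the matrices we
compute from slices have the form $X=ACA^\top$, and we follow the hidden $n\times n$ matrix $C$.
With $G=A^\top A$, multiplying $X$ by a slice sends $C$ to $CG\Diag(g)$. This roughly multiplies the
diagonal of $C$ by $g$, but it also creates a large off-diagonal part.

To remove that part we apply $X\mapsto\sum_eT_eXT_e$, where $T_e$ are the slices. We call this a
\emph{cleaning step}. It sends $C$ to $G\circ(GCG)$. As an operator it is the fourth-order tensor
network of \cite[Figure~2(b)]{DdLST22}, which is implicit in \cite{GM15}. The algorithm of
\cite{DdLST22} passes from this network to one of order six and computes $n$ eigenvectors in
dimension $d^3$. We apply the fourth-order network repeatedly, to only about $\sqrt d$ matrices of
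size $d\times d$.

\paragraph{A new block for every contraction.}
After several steps $C$ depends on $G$ in a complicated way. We avoid this by cutting the
coordinates into $O(\log^2n)$ blocks and summing each contraction over a block that has not been
used. A cleaning step becomes $C\mapsto G_3\circ(G_1CG_2)$, with three Gram matrices that are
essentially independent of $C$ and of each other. It shrinks the off-diagonal part by a factor
$\tO(n/d^{3/2})$ and barely moves the diagonal. The matrix $ACA^\top$ is computed on the unused
blocks too, so the process can continue.

Splitting coordinates to make the modes of a tensor independent is a known device in smoothed
analysis \cite{BCMV14,ADM18}. Spending new data on each iteration is standard in the analysis of
alternating minimization \cite{JNS13}. Our use of blocks combines the two.

\paragraph{Making a slice sparse.}
By alternating the two operations we obtain approximately $\sum_jg_j^ka_ja_j^\top$. Scale $g$ so
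that its entries are close to $N(0,1/(2k))$. Then $\E g_j^{2k}$ is of order $e^{-k}$, and
$\Pr[|g_j|\ge1]$ is smaller only by a factor of order $\sqrt k$. For $e^k\approx n^{1/3}$ the
powered slice therefore behaves like a sum over a random set of about $n^{2/3}$ components, which
is slightly fewer than the dimension. Using a Gaussian large deviation to favor a component goes
back to random contraction methods \cite{MSS16,SS17}. Here one slice favors almost $d$ components
at once, and this is the source of the speed-up.

\paragraph{Intersecting three slices.}
Three random subsets of $[n]$ of density $n^{-1/3}$ share about one element. Multiplying a vector
cyclically by three powered slices acts like alternating projections and converges to the shared
component. We need only $\tO(n^{1/3})$ slices to make every component the unique common element of
some triple. The coefficients $g_j^k$ are heavy-tailed, so the error need not contract in the
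Euclidean norm. We show that it contracts in a weighted norm that changes with period three.

\paragraph{From warm starts to any accuracy.}
We finish with tensor power iteration and a safeguarded form of alternating least squares. This
follows the scheme of \cite{AGJ14}, who also control column errors and spectral norms while the
Frobenius error contracts. We prove a version that fits our time bound.

\section{Fast algorithm based on powers of slices}\label{sec:algorithm}

\paragraph{Blocks and probes.}
Put
\[
\ell=\log n,\qquad m=\lceil n^{2/3}\ell^4\rceil,\qquad k=\lceil\ell/3\rceil+8,\qquad
L=\lceil\log_2n\rceil .
\]
Fix $4kL$ disjoint subsets of $[d]$ of size $m$, called \emph{blocks}. Fix also a set $\Pi$ of
$\lceil n^{1/3}\ell^2\rceil$ further coordinates, called \emph{probes}. The union $\Omega$ of all
these sets has size $O(n^{2/3}\ell^6)=o(d)$, so there is room for them. A \emph{new} block is the
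next unused one in a fixed order. The algorithm uses $3kL+O(\ell)$ blocks. Let $B_U,B_V,B_W$ be the
last three that it uses, and fix $I\subseteq B_U$ and $J\subseteq B_V$ of size
$\lceil\sqrt n\,\ell^2\rceil$.

Let $A\in\R^{\Omega\times r}$ have columns $A_i=\sqrt{d/m}\,a_i[\Omega]$. The algorithm works with
\[
\bS=(d/m)^{3/2}\,\bT[\Omega,\Omega,\Omega]=\sum_iA_i^{\otimes3}
\]
and its slices $S_e=\sum_iA_i(e)A_iA_i^\top$. For a block $B$ let $A_B=A[B,[r]]$ and
$G_B=A_B^\top A_B=\Id+N_B$. An argument $x[B]$ of $\bS$ means that the corresponding mode is
contracted with $x$ over the coordinates in $B$ only. For a probe $p$ define vectors in $\R^r$ by
\[
g_p(j)=\sqrt{d/(2k)}\;a_j(p),\qquad f_p(j)=g_p(j)^k,\qquad w_p(j)=\max\{|f_p(j)|,\zeta\},
\]
where $\zeta=n^{-1/6}/10$. The matrix $R_p=\sqrt{m/(2k)}\,S_p=A\Diag(g_p)A^\top$ can be read off
the input.

A \emph{cleaning step} takes three new blocks $B_1,B_2,B_3$ and replaces
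$X\in\R^{\Omega\times\Omega}$ by
\begin{equation}\label{eq:clean}
\sum_{e\in B_3}S_e[\Omega,B_1]\;X[B_1,B_2]\;S_e[B_2,\Omega].
\end{equation}
When an operation is applied to many matrices or vectors at once, they all share the same new
blocks.

\begin{algorithmbox}[Decomposition by powers of slices]\label{alg:main}\mbox{}\\
\textbf{Input:} $\bT$, $n$, $\eta$.\qquad\textbf{Output:} Unit vectors $b_1,\dots,b_r\in\R^d$.
\begin{enumerate}
\item \textbf{Powering:} Set $X_p\leftarrow R_p$ for all $p\in\Pi$. Repeat $k-1$ times:
\begin{enumerate}
\item Take a new block $B$ and set $X_p\leftarrow X_p[\Omega,B]\,R_p[B,\Omega]$ for all $p$.
\item Apply $L$ cleaning steps to all $X_p$.
\end{enumerate}
\item \textbf{Isolation:} Keep one vector $x\in\R^\Omega$ for each triple
$(p_0,p_1,p_2)\in\Pi^3$. For $t=0,\dots,L$:
\begin{enumerate}
\item Apply one cleaning step to all $X_p$.
\item If $t=0$, set each $x$ to the column $X_{p_0}[\Omega,p_0]$. Otherwise take a new block $B$
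and set each $x\leftarrow X_p[\Omega,B]\,x[B]$, where $p=p_{t\bmod3}$.
\end{enumerate}
The final vectors $x$ are the \emph{candidates}.
\item \textbf{Recovery:} Select one candidate per component, boost its accuracy, and extend it to
all $d$ coordinates (Algorithm~\ref{alg:recovery}).
\end{enumerate}
\end{algorithmbox}

\paragraph{Coefficients.}
Each $X_p$ equals $ACA^\top$ and each $x$ equals $Ac$, for a \emph{coefficient matrix} $C$ and a
\emph{coefficient vector} $c$. Since $A$ may have a kernel, we fix them by the following rules,
which are verified by substitution. Initially $C=\Diag(g_p)$. Step~1(a) and the cleaning step act
by
\begin{equation}\label{eq:rules}
C\mapsto CG_B\Diag(g_p)\qquad\text{and}\qquad C\mapsto G_{B_3}\circ(G_{B_1}CG_{B_2}).
\end{equation}
Step~2(b) sets $c=\sqrt{2k/m}\,Cg_{p_0}$ for $t=0$, and acts by $c\mapsto CG_Bc$ for $t\ge1$. Here
$C$ is the current coefficient matrix of $X_p$. In particular, the coefficients are functions of
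the probe rows of $A$ and of the Gram matrices of the blocks used so far.

Theorem~\ref{thm:main} follows from the next four statements.

\begin{theorem}[Correctness of the Powering step]\label{thm:powering}
With high probability the following holds for every probe $p$ with $\norm{f_p}^2\le n\zeta^2$.
After Step~1, and throughout Step~2, the coefficient matrix $C$ of $X_p$ satisfies
\[
|C_{ii}-f_p(i)|\le\xi\,w_p(i),\qquad
|C_{ij}|\le\xi\max\{w_p(i),w_p(j)\}/\sqrt n\quad(i\ne j),
\]
where $\xi=O(\ell^{-1/2})$.
\end{theorem}

\begin{theorem}[Correctness of the Isolation step]\label{thm:isolation}
With high probability, for every $i\in[r]$ some candidate has a coefficient vector $c$ with
$c_i\neq0$ and $\norm{c_{-i}}=o(|c_i|)$.
\end{theorem}

\begin{theorem}[Correctness of the Recovery step]\label{thm:recovery}
With high probability, Step~3 returns $r$ vectors that, after reordering, satisfy
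$\norm{a_i-b_i}\le\eta$ for all $i$.
\end{theorem}

\begin{theorem}[Running time]\label{thm:time}
Algorithm~\ref{alg:main} reads $\tO(n^2)$ entries of $\bT$. It can be implemented in time
$n^{\tau+o(1)}\log(1/\eta)$, or in time $\tO(n^3\log(1/\eta))$ with schoolbook multiplication.
\end{theorem}

\subsection{Properties of the blocks}

The first lemma collects standard estimates. It is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:static}
With high probability all of the following hold.
\begin{enumerate}
\item[(a)] For every block $B$, all entries of $N_B$ have absolute value at most
$\nu=c_0\sqrt{\ell/m}$, where $c_0$ is an absolute constant.
\item[(b)] For every block $B$, $\norm{A_B}\le\beta:=3\sqrt{n/m}$.
\item[(c)] Let $(K,K')$ be a pair of distinct blocks or the pair $(I,J)$. If $P,Q$ are the
normalizations of $A[K,[r]]$ and $A[K',[r]]$, then all singular values of $P\odot Q$ lie in
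$[0.9,1.1]$.
\item[(d)] For every $i$, both $\norm{a_i[I]}$ and $\norm{a_i[J]}$ are at least $n^{-1/2}$.
\end{enumerate}
\end{lemma}

Different blocks of a uniform unit vector are not independent, but their signs are. Generate the
components in two stages. First draw uniform unit vectors. Then, for each $i$ and each block $B$,
multiply the coordinates of the $i$-th vector in $B$ by an independent uniform sign $s_{B,i}$.
This preserves the distribution. It changes neither the probe rows nor the event in
Lemma~\ref{lem:static}.

From now on we condition on a first stage for which Lemma~\ref{lem:static} holds. A block $B$ is
\emph{fresh} for a quantity if that quantity is a function of the signs of the other blocks. By
\eqref{eq:rules} and the rules after it, a new block is fresh for all current coefficients.

\begin{lemma}[Fresh blocks]\label{lem:fresh}
Let $\mu=c_1\ell\nu$ for a large absolute constant $c_1$. If $B$ is fresh for $u,v\in\R^r$, then
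with probability at least $1-n^{-10}$,
\[
|u^\top N_Bv|\le\mu\norm u\norm v .
\]
\end{lemma}
\begin{proof}
Fix the signs of the other blocks, and with them $u$ and $v$. The diagonal of $N_B$ contributes at
most $\nu\norm u\norm v$. The rest is $\sum_{i\ne j}s_{B,i}s_{B,j}M_{ij}$ for a fixed matrix $M$
with zero diagonal and $|M_{ij}|\le\nu|u_iv_j|$. Thus $\normf M\le\nu\norm u\norm v$. By the
Hanson--Wright inequality \cite{RV13}, this sum exceeds $t\normf M$ in absolute value with
probability at most $2e^{-ct}$, for all $t\ge1$ and an absolute constant $c>0$. Take $t=O(\ell)$.
\end{proof}

We use Lemma~\ref{lem:fresh} fewer than $n^3$ times in total. By a union bound
\emph{we may assume that its conclusion holds each time}, and we do so without further comment.
Taking $u$ to be each standard basis vector gives the form we need most often:
\begin{equation}\label{eq:fresh}
\norm{G_Bv-v}_\infty\le\mu\norm v\qquad\text{if $B$ is fresh for $v$.}
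\end{equation}
Set $\kappa=3\mu\sqrt n$, $\e=\mu\kappa^2=9n\mu^3$ and $\delta=n^{-1/6}$. The parameters have the
following sizes:
\begin{equation}\label{eq:sizes}
\mu=\Theta(n^{-1/3}\ell^{-1/2}),\quad \kappa=\Theta(n^{1/6}\ell^{-1/2}),\quad
\e=\Theta(\ell^{-3/2}),\quad \delta\beta=o(1),\quad\mu\beta^2=o(1).
\end{equation}

\section{Powering the slices}\label{sec:powering}

In this section we prove Theorem~\ref{thm:powering}. The entries of $f_p$ have very different
sizes, so we measure errors in a weighted norm.

\begin{definition}
A vector $w\in\R^r$ with positive entries is a \emph{weight} if $\norm w^2\le2n\min_jw_j^2$.
For such $w$, let $\norm C_w$ be the least $t$ for which
\[
|C_{ii}|\le t\,w_i\quad\text{for all }i,\qquad
|C_{ij}|\le t\max\{w_i,w_j\}/\sqrt n\quad\text{for all }i\ne j .
\]
\end{definition}

This is a norm, and $\norm C_w=\max\{\norm{\dg C}_w,\norm{\off C}_w\}$. If
$\norm{f_p}^2\le n\zeta^2$, then $\norm{w_p}^2\le2n\zeta^2$, so $w_p$ is a weight.
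Theorem~\ref{thm:powering} says that $\norm{C-\Diag(f_p)}_{w_p}\le\xi$.

\subsection{Cleaning removes the off-diagonal part}

\begin{lemma}\label{lem:gram}
Let $w$ be a weight, let $B$ be fresh for $C$, and let $C'$ be $G_BC$ or $CG_B$. Then
\[
\norm{C'}_w\le\kappa\norm C_w,\qquad\norm{\dg(C'-C)}_w\le2\mu\norm C_w .
\]
\end{lemma}
\begin{proof}
By transposition it suffices to treat $G_BC$. Let $t=\norm C_w$. The $j$-th column of $C$ has
squared norm at most
\[
t^2\Bigl(w_j^2+\frac1n\sum_i(w_i^2+w_j^2)\Bigr)\le4t^2w_j^2 .
\]
By \eqref{eq:fresh}, $|C'_{ij}-C_{ij}|\le2\mu tw_j$ for all $i,j$. This gives the second bound,
and also $\norm{C'}_w\le(1+2\mu\sqrt n)t\le\kappa t$.
\end{proof}

\begin{lemma}[One cleaning step]\label{lem:step}
Let $w$ be a weight and $t=\norm C_w$. In a cleaning step applied to $C$, write
$H=G_{B_1}CG_{B_2}$ and $C'=G_{B_3}\circ H$. Then
\[
\norm H_w\le\kappa^2t,\qquad\norm{\off C'}_w\le\e t,\qquad
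\norm{\dg(C'-C)}_w\le3\e t/\kappa .
\]
\end{lemma}
\begin{proof}
The block $B_1$ is fresh for $C$, and $B_2$ is fresh for $G_{B_1}C$. Two applications of
Lemma~\ref{lem:gram} give $\norm H_w\le\kappa^2t$ and
$\norm{\dg(H-C)}_w\le(2\mu+2\mu\kappa)t$. Now $C'=\dg H+N_{B_3}\circ H$, and the entries of
$N_{B_3}$ are at most $\mu$ in absolute value. Hence $\norm{\off C'}_w\le\mu\kappa^2t=\e t$ and
\[
\norm{\dg(C'-C)}_w\le(2\mu+2\mu\kappa)t+\mu(1+2\mu+2\mu\kappa)t\le3\mu\kappa t=3\e t/\kappa .
\]
The last inequality uses $\kappa\to\infty$ and $\mu\kappa\to0$.
\end{proof}

The factor $1/\kappa$ in the last bound matters. A multiplication inflates the norm by $\kappa$,
and the diagonal has to survive the cleaning that follows.

\begin{lemma}[Repeated cleaning]\label{lem:clean}
Let $w$ be a weight, and suppose $\norm{\dg C}_w\le3$ and $\norm C_w\le2\kappa$. If $C'$ is the
result of $L$ cleaning steps, then $\norm{C'-\dg C}_w\le13\e$.
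\end{lemma}
\begin{proof}
Let $C^{(s)}$ be the matrix after $s$ steps. We show by induction that
$\norm{C^{(s)}}_w\le\max\{4,2^{1-s}\kappa\}$ for $s\le L$. This holds for $s=0$. If it holds up to
some $s<L$, then Lemma~\ref{lem:step} and $L=o(\kappa)$ give
\[
\norm{\dg(C^{(s+1)}-C)}_w\le\frac{3\e}{\kappa}(4L+4\kappa)\le13\e,\qquad
\norm{\off C^{(s+1)}}_w\le\e\max\{4,2^{1-s}\kappa\}.
\]
Since $\e=o(1)$, the claim follows for $s+1$. For $s=L-1$ the second bound equals $4\e$, because
$2^L\ge n\ge\kappa$. The two bounds then prove the lemma.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:powering}]
Drop the subscript $p$, and take powers of vectors entrywise. Let $h=w^{1/k}$, so that
$|g_j|\le h_j$. For $1\le t\le k$ the vector $h^t$ is a weight. Indeed, its entries are at least
$\zeta^{t/k}$, and
\[
\sum_j(w_j/\zeta)^{2t/k}\le\sum_j(w_j/\zeta)^2\le2n .
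\]
Directly from the definition, $\norm{\Diag(g^t)}_{h^t}\le1$, and
$\norm{M\Diag(g)}_{h^{t+1}}\le\norm M_{h^t}$ for every $M$ and $t<k$.

Let $C^{(t)}$ be the coefficient matrix after $t-1$ rounds of Step~1. We claim that
\[
\gamma_t:=\norm{C^{(t)}-\Diag(g^t)}_{h^t}\le14(t-1)\e .
\]
We have $\gamma_1=0$. Suppose the claim holds for some $t<k$. As $k\e=o(1)$, we have
$\norm{C^{(t)}}_{h^t}\le2$. By Lemma~\ref{lem:gram}, the matrix $M=C^{(t)}G_B\Diag(g)$ satisfies
\[
\norm M_{h^{t+1}}\le2\kappa,\qquad\norm{\dg M-\Diag(g^{t+1})}_{h^{t+1}}\le\gamma_t+4\mu .
\]
Lemma~\ref{lem:clean} applies and gives $\gamma_{t+1}\le\gamma_t+4\mu+13\e\le\gamma_t+14\e$.

Thus $\norm{C-\Diag(f)}_w\le14k\e$ after Step~1. Step~2 applies $L+1$ more cleaning steps. As long
as $\norm C_w\le2$, each of them moves the diagonal by at most $6\e/\kappa$ and leaves an
off-diagonal part of norm at most $2\e$. Since $6(L+1)/\kappa\le1$, induction gives
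$\norm{C-\Diag(f)}_w\le\xi:=15k\e=O(\ell^{-1/2})$ throughout.
\end{proof}

\section{Isolating every component}\label{sec:isolation}

In this section we prove Theorem~\ref{thm:isolation}. We first find a suitable triple of probes for
each component, and then follow the vector of that triple.

\subsection{Isolating triples}

\begin{definition}\label{def:isolate}
Three distinct probes $p_0,p_1,p_2$ \emph{isolate} $i\in[r]$ if, for all distinct
$p,p'\in\{p_0,p_1,p_2\}$,
\begin{enumerate}
\item[(i)] $0.9\le|f_p(i)|\le2$;
\item[(ii)] $\norm{f_p}^2\le n\zeta^2$;
\item[(iii)] $\norm{(w_p\circ w_{p'})_{-i}}\le n^{1/3}$;
\item[(iv)] $\norm{(w_{p_0}\circ w_{p_1}\circ w_{p_2})_{-i}}\le1/64$.
\end{enumerate}
\end{definition}

These conditions involve only the probe rows. The next lemma is therefore a statement about the
first stage, and we add its conclusion to the event on which we condition.

\begin{lemma}\label{lem:triples}
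With high probability every $i\in[r]$ is isolated by some triple.
\end{lemma}
\begin{proof}
Write $a_j=z_j/\norm{z_j}$ with independent $z_j\sim N(0,\Id_d)$. Put $\theta=\sqrt{2k}$,
$\tilde f_p(j)=(z_j(p)/\theta)^k$ and $\tilde w_p(j)=\max\{|\tilde f_p(j)|,\zeta\}$. With high
probability $\norm{z_j}^2=d(1\pm O(\sqrt{\ell/d}))$ for all $j$. Then
$f_p(j)=(1\pm o(1))\tilde f_p(j)$ and $w_p(j)=(1\pm o(1))\tilde w_p(j)$ for all $p,j$. So it is
enough to verify (i)--(iv) for $\tilde f,\tilde w$ with a constant factor to spare.

By Stirling's formula and the choice of $k$,
\[
\E\tilde f_p(j)^2=\frac{(2k-1)!!}{(2k)^k}\le\sqrt2\,e^{-k}\le\frac{\zeta^2}{20},
\qquad\text{and so}\qquad\E\tilde w_p(j)^2\le1.05\,\zeta^2 .
\]
Fix $i$. Call $p$ a \emph{hit} if $\theta\le|z_i(p)|\le\theta+1/\theta$. A hit has
$1\le|\tilde f_p(i)|\le\sqrt e$. The probes are hits independently, each with probability at least
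$2e^{-k-2}/(\theta\sqrt{2\pi})$, which is of order $n^{-1/3}\ell^{-1/2}$. By the Chernoff bound
there is a constant $c>0$ such that at least $3\lceil c\ell^{3/2}\rceil$ probes are hits, except
with probability $e^{-c\ell^{3/2}}$. Condition on such a $z_i$ and group the hits into disjoint
triples.

For one such triple, consider the requirements
\[
\sum_{j\ne i}\tilde f_p(j)^2\le\frac{n\zeta^2}2,\qquad
\sum_{j\ne i}\tilde w_p(j)^2\tilde w_{p'}(j)^2\le\frac{n^{2/3}}2,\qquad
\sum_{j\ne i}\prod_{s=0}^2\tilde w_{p_s}(j)^2\le10^{-4}.
\]
By Markov's inequality, the first fails with probability at most $1/10$ for each of the three
probes. The second fails with probability $O(n^{-1/3})$ for each pair. The third fails with
probability at most $10^4n(1.05\zeta^2)^3<0.02$. So all of them hold with probability at least
$1/2$. Since $n\zeta^2\to\infty$, they imply (i)--(iv) with the required slack.

Disjoint triples use independent variables. Hence all triples fail with probability at most
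$2^{-c\ell^{3/2}}$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Multiplying a vector by a powered slice}

The entrywise bounds of Theorem~\ref{thm:powering} do not by themselves control $Cv$. The cleaning
step just before each multiplication supplies the cancellation that we need.

\begin{lemma}\label{lem:action}
Let $\norm{f_p}^2\le n\zeta^2$ and drop the subscript $p$. Let $C$ be the coefficient matrix of
$X_p$ in some execution of Step~2(b).
\begin{enumerate}
\item[(a)] For $t=0$, the vector $c'=Cg$ satisfies $|c'_j-f_jg_j|=o(w_j)$ and $|c'_j|\le3w_j$.
\item[(b)] For $t\ge1$, the update $c'=CG_Bc$ satisfies
\[
|c'_j-f_jc_j|\le\xi w_j|c_j|+o(n^{-1/3})\,w_j\bigl(\norm c+\norm{w\circ c}\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=g$ in case (a) and $v=G_Bc$ in case (b). The preceding cleaning step produced
$C=G_{B_3}\circ H$, where $\norm H_w\le2\kappa^2$ by Theorem~\ref{thm:powering} and
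Lemma~\ref{lem:step}. The block $B_3$ is fresh for both $H$ and $v$. Fix $j$, and define $u$ by
$u_j=0$ and $u_{j'}=H_{jj'}v_{j'}$ for $j'\ne j$. Then $(Cv)_j-C_{jj}v_j=(N_{B_3}u)_j$. By
Lemma~\ref{lem:fresh},
\begin{equation}\label{eq:action}
|(Cv)_j-C_{jj}v_j|\le\mu\norm u\le\frac{2\e}{\sqrt n}\bigl(w_j\norm v+\norm{w\circ v}\bigr).
\end{equation}
Recall also that $|C_{jj}-f_j|\le\xi w_j$, $|f_j|\le w_j$ and $\norm w\le\sqrt{2n}\,w_j$.

(a) We have $\norm g_\infty^k\le\norm f\le n^{1/3}\le e^k$, so $\norm g_\infty\le e$. The right
side of \eqref{eq:action} is then $O(\e w_j)$. Hence $|c'_j-f_jg_j|=O(\xi+\e)w_j$, and
$|c'_j|\le(e+o(1))w_j$.

(b) By \eqref{eq:fresh}, $\norm{v-c}_\infty\le\mu\norm c$. Therefore
\[
|C_{jj}v_j-f_jc_j|\le\xi w_j|c_j|+2\mu w_j\norm c,
\]
and also $\norm v\le2\mu\sqrt n\norm c$ and
$\norm{w\circ v}\le\norm{w\circ c}+\mu\sqrt{2n}\,w_j\norm c$. The right side of \eqref{eq:action}
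is thus at most $O(\e\mu)w_j\norm c+2\e\norm{w\circ c}/\sqrt n$. Finally, $\mu=o(n^{-1/3})$,
$\e=o(1)$ and $1/\sqrt n=10n^{-1/3}\zeta\le10n^{-1/3}w_j$.
\end{proof}

\subsection{Convergence along an isolating triple}

\begin{proof}[Proof of Theorem~\ref{thm:isolation}]
Fix $i$ and a triple $(p_0,p_1,p_2)$ that isolates it. Let $c^{(t)}$ be its coefficient vector
after round $t$, divided by the constant $\sqrt{2k/m}$. Write $w^{(t)}=w_{p_{t\bmod3}}$, and define
\[
\phi^{(t)}=\mathbf 1+4w^{(t+1)}+16\,w^{(t+1)}\circ w^{(t+2)},\qquad
y_t=\norm{(\phi^{(t)}\circ c^{(t)})_{-i}},\qquad \alpha_t=|c^{(t)}_i| .
\]
For $j\ne i$, condition (iv) gives
\begin{equation}\label{eq:potential}
4w^{(t)}_j\phi^{(t)}_j
=4w^{(t)}_j+16w^{(t)}_jw^{(t+1)}_j+64w^{(t)}_jw^{(t+1)}_jw^{(t+2)}_j\le\phi^{(t-1)}_j .
\end{equation}
The same expansion, with conditions (ii)--(iv), gives
\begin{equation}\label{eq:injection}
\norm{(w^{(t)}\circ\phi^{(t)})_{-i}}=O(n^{1/3}).
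\end{equation}
By condition (i), $|f_{p_0}(i)g_{p_0}(i)|\ge0.81$. So Lemma~\ref{lem:action}(a) and
\eqref{eq:injection} give $\alpha_0\ge1/2$ and $y_0/\alpha_0\le c_2n^{1/3}$ for an absolute
constant $c_2$.

Let $t\ge1$. Since $\phi^{(t-1)}_j\ge\max\{1,w^{(t)}_j\}$ and $w_i^{(t)}\le2$,
\[
\norm{c^{(t-1)}}+\norm{w^{(t)}\circ c^{(t-1)}}\le2y_{t-1}+3\alpha_{t-1}.
\]
Apply Lemma~\ref{lem:action}(b). For the coordinates $j\ne i$, multiply by $\phi_j^{(t)}$, take the
Euclidean norm, and use \eqref{eq:potential} and \eqref{eq:injection}. For the coordinate $i$, use
condition (i). We obtain
\begin{align*}
y_t&\le\tfrac{1+\xi}{4}\,y_{t-1}+o(1)\,(y_{t-1}+\alpha_{t-1}),\\
\alpha_t&\ge(0.9-2\xi)\,\alpha_{t-1}-o(n^{-1/3})\,(y_{t-1}+\alpha_{t-1}).
\end{align*}
If $y_{t-1}/\alpha_{t-1}\le c_2n^{1/3}$, then $\alpha_t\ge0.8\alpha_{t-1}>0$, and consequently
\[
\frac{y_t}{\alpha_t}\le\frac12\cdot\frac{y_{t-1}}{\alpha_{t-1}}+o(1)\le c_2n^{1/3}.
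\]
So this recursion holds for every $t\le L$, and $y_L/\alpha_L\le2^{-L}c_2n^{1/3}+o(1)=o(1)$. The
theorem follows because $\norm{c^{(L)}_{-i}}\le y_L$.
\end{proof}

\section{Full recovery}\label{sec:full}

We now describe Step~3 and prove Theorem~\ref{thm:recovery}. If a division by zero occurs in steps
(b)--(d), the algorithm stops. The analysis shows that with high probability none does.

\begin{algorithmbox}[Recovery step]\label{alg:recovery}\mbox{}
\begin{enumerate}
\item[(a)] \textbf{Selection:} Take new blocks $B_1,B_2,B_3$. For each candidate $x$ with
$x[B_1]\ne0$ compute
\[
\sigma(x)=\bS(x[B_1],x[B_2],x[B_3])/\norm{x[B_1]}^3 .
\]
Keep those with $|\sigma(x)|\ge0.999$, each multiplied by the sign of $\sigma(x)$. Among them,
greedily select a maximal set whose restrictions to $B_1$ have pairwise cosines below $1/2$.
\item[(b)] \textbf{Power iteration:} Repeat $2L$ times: take new blocks $B_1,B_2$ and replace each
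selected $x$ by $\bS(\,\cdot\,,x[B_1],x[B_2])$. Let $U^0,V^0,W^0$ be the normalized matrices whose
columns are the restrictions of the resulting vectors to $B_U,B_V,B_W$.
\item[(c)] \textbf{Least squares:} Start from $(\hat U,\hat V,\hat W)=(U^0,V^0,W^0)$. Repeat
$\lceil\log_2(n^4/\eta)\rceil$ times: update $\hat W$, then $\hat U$, then $\hat V$.

To update $\hat W$, flatten $\bS[B_W,B_U,B_V]$ to an $m\times m^2$ matrix $M$ and compute
\[
\tilde W=M\hat Z(\hat Z^\top\hat Z)^{-1},\qquad\text{where }\hat Z=\hat U\odot\hat V .
\]
Set $\hat W_i=\tilde W_i/\norm{\tilde W_i}$ if $\norm{\tilde W_i}\ge1/2$ and this unit vector is
within $2\delta$ of $W^0_i$. Otherwise set $\hat W_i=W_i^0$. The other two updates are symmetric.
\item[(d)] \textbf{Extension:} Let $\hat P$ be the normalized restriction of $\hat U$ to the rows
$I$, and $\hat Q$ that of $\hat V$ to the rows $J$. Let $\hat Z=\hat P\odot\hat Q$, and flatten
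$\bT[[d],I,J]$ to a matrix $M$ with $d$ rows. Output the normalized columns of
$M\hat Z(\hat Z^\top\hat Z)^{-1}$.
\end{enumerate}
\end{algorithmbox}

\subsection{Selecting one candidate per component}

\begin{lemma}\label{lem:select}
Step (a) selects exactly $r$ vectors. They can be indexed so that the coefficient vector $c$ of the
$i$-th one satisfies $c_i>0$ and $\norm{c_{-i}}\le0.1\,c_i$.
\end{lemma}
\begin{proof}
Candidates with $c=0$ are discarded. The tests are invariant under positive scaling, so take
$\norm c=1$ for the others. By Lemma~\ref{lem:fresh}, $\norm{x[B_1]}^2=c^\top G_{B_1}c=1\pm\mu$.
By \eqref{eq:fresh},
\[
\bS(x[B_1],x[B_2],x[B_3])=\sum_j\prod_{s=1}^3(G_{B_s}c)_j
=\sum_jc_j^3\pm(3\mu+3\mu^2\sqrt n+n\mu^3).
\]
Hence $\sigma(x)=\sum_jc_j^3\pm o(1)$.

After the change of sign, every kept candidate has $\max_jc_j\ge\sum_jc_j^3\ge0.998$. Call the
maximizing index $i$ its label. Then $c$ is within $0.07$ of the $i$-th standard basis vector, and
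$\norm{c_{-i}}\le0.1c_i$. By Theorem~\ref{thm:isolation}, every $i\in[r]$ is the label of some kept
candidate.

Two kept candidates have $\iprod{c,c'}\ge0.85$ if their labels agree, and $|\iprod{c,c'}|\le0.15$
otherwise. By Lemma~\ref{lem:fresh}, the cosine of their restrictions to $B_1$ is
$\iprod{c,c'}\pm O(\mu)$. So exactly one candidate of each label is selected.
\end{proof}

The selection depends only on the coefficient vectors and on $G_{B_1},G_{B_2},G_{B_3}$. New blocks
therefore remain fresh for the selected coefficient vectors.

\subsection{Boosting the accuracy by power iteration}

Let $U,V,W$ be the normalizations of $A_{B_U},A_{B_V},A_{B_W}$.

\begin{lemma}\label{lem:power}
We have $\normc{U^0-U}\le\delta$ and $\norm{U^0}\le4\beta$, and likewise for $V^0$ and $W^0$.
\end{lemma}
\begin{proof}
Collect the selected coefficient vectors as the columns of an $r\times r$ matrix $C$. One iteration
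replaces $C$ by
\begin{equation}\label{eq:power}
C'=(G_{B_1}C)\circ(G_{B_2}C)=(A_{B_1}\odot A_{B_2})^\top\bigl((A_{B_1}C)\odot(A_{B_2}C)\bigr).
\end{equation}
Positive rescaling of the columns does not affect $U^0,V^0,W^0$. In the analysis we rescale at the
start and after each iteration so that $C=\Id+D$, where $D$ has zero diagonal. Initially
$\rho:=\normc D\le0.1$.

While $\rho\le0.1$, \eqref{eq:fresh} gives $C'_{ii}=1\pm5\mu$ and
$|C'_{ji}|\le(|C_{ji}|+2\mu)^2\le2C_{ji}^2+8\mu^2$ for $j\ne i$. So the next value of $\rho$ is at
most
\[
\frac{2\rho^2+8\mu^2\sqrt n}{1-5\mu}\le\frac\rho2+9\mu^2\sqrt n .
\]
After $L$ iterations, and from then on, $\rho\le1/n+18\mu^2\sqrt n=o(\delta)$. From that point
every new block $B$ satisfies, by Lemma~\ref{lem:fresh},
\begin{equation}\label{eq:col}
\normc{A_BD}\le\sqrt{1+\mu}\,\rho=o(\delta).
\end{equation}

The last $L$ iterations reduce the spectral norm of $C$. In \eqref{eq:power} write
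\[
(A_{B_1}C)\odot(A_{B_2}C)=A_{B_1}\odot A_{B_2}+(A_{B_1}D)\odot A_{B_2}+(A_{B_1}C)\odot(A_{B_2}D).
\]
By Lemma~\ref{lem:static}, $\norm{A_{B_1}\odot A_{B_2}}\le1.2$. By Fact~\ref{fact:la}(a) and
\eqref{eq:col}, the next rescaled matrix has spectral norm at most
\[
\frac{1.2}{1-5\mu}\bigl(1.2+\delta\beta+\delta\beta\norm C\bigr)\le1.5+\frac{\norm C}4 .
\]
We start from $\norm C\le\normf C\le2\sqrt n$, so at the end $\norm C\le3$.

The matrix $U^0$ is the normalization of $A_{B_U}C=A_{B_U}+A_{B_U}D$, and $B_U$ is new. By
\eqref{eq:col} the columns of this matrix have norm $1\pm o(1)$, so $\norm{U^0}\le4\beta$. By
\eqref{eq:col} and Fact~\ref{fact:la}(c), $\normc{U^0-U}\le\delta$.
\end{proof}

\subsection{Linear convergence of least squares}

From here on the argument is deterministic and uses no further blocks. By Lemma~\ref{lem:static},
the flattening $M$ in step (c) equals $W\Lambda(U\odot V)^\top$, where $\Lambda$ is diagonal with
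entries $\lambda_i=1\pm o(1)$. By the same lemma $U,V,W$ have spectral norm at most
$(1+o(1))\beta$, and the off-diagonal entries of their Gram matrices are $O(\mu)$.

Call an estimate $\hat U$ \emph{admissible} if it has unit columns, $\normc{\hat U-U}\le3\delta$
and $\norm{\hat U}\le8\beta$. Define the same for $\hat V$ and $\hat W$. The initial estimates are
admissible by Lemma~\ref{lem:power}.

\begin{lemma}\label{lem:als}
If $\hat U$ and $\hat V$ are admissible, then the updated $\hat W$ is admissible, and
\[
\normf{\hat W-W}\le\tfrac14\bigl(\normf{\hat U-U}+\normf{\hat V-V}\bigr).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\hat U-U$, $\Gamma=\hat V-V$, $\gamma=\normf\Delta+\normf\Gamma$ and $Z=U\odot V$. The
matrix $F=\hat Z-Z=\Delta\odot V+\hat U\odot\Gamma$ has norm $O(\delta\beta)=o(1)$ by
Fact~\ref{fact:la}(a). So the singular values of $\hat Z$ lie in $[0.8,1.2]$.

\emph{Admissibility.} We have $\norm{\tilde W}\le\norm{W\Lambda}\cdot1.1/0.8\le2\beta$. Also
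$\hat W=\tilde WD'+W^0D''$ for diagonal matrices with $\norm{D'}\le2$ and $\norm{D''}\le1$. Hence
$\norm{\hat W}\le8\beta$. Each $\hat W_i$ is a unit vector within $2\delta$ of $W_i^0$, and so
within $3\delta$ of $W_i$.

\emph{Effect of the safeguard.} We claim that
$\norm{\hat W_i-W_i}\le3\norm{\tilde W_i-\lambda_iW_i}$. If $\norm{\tilde W_i}<1/2$, the right side
exceeds $1$ and the left side is at most $\delta$. Otherwise the vector
$\tilde W_i/\norm{\tilde W_i}$ obeys the bound by Fact~\ref{fact:la}(c). If this vector is
rejected, it is more than $\delta$ away from $W_i$, so its replacement $W^0_i$ is closer. Thus
$\normf{\hat W-W}\le3\normf{\tilde W-W\Lambda}$.

\emph{Contraction.} Since $M=W\Lambda(\hat Z-F)^\top$,
\begin{equation}\label{eq:ls}
\tilde W-W\Lambda=-W\Lambda F^\top\hat Z(\hat Z^\top\hat Z)^{-1}.
\end{equation}
The inverse has norm at most $2$, so it suffices to prove
$\normf{W\Lambda F^\top\hat Z}\le o(1)\gamma$. Split $F=F'+F''$ with
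$F'=\Delta\odot V+U\odot\Gamma$ and $F''=\Delta\odot\Gamma$. Then
\[
F^\top\hat Z=F'^\top Z+F'^\top F+F''^\top\hat Z .
\]
By Fact~\ref{fact:la} and Lemma~\ref{lem:static}(c),
\begin{align*}
\normf{W\Lambda F'^\top}&\le\normf{\Delta\Lambda}\norm{V\odot W}+\normf{\Gamma\Lambda}\norm{U\odot W}
=O(\gamma),\\
\normf{W\Lambda F''^\top}&\le\normf{\Gamma\Lambda}\norm{\Delta\odot W}=O(\delta\beta\gamma).
\end{align*}
So the second and third terms contribute $O(\delta\beta\gamma)$. The first term is
\[
F'^\top Z=(\Delta^\top U)\circ(V^\top V)+(U^\top U)\circ(\Gamma^\top V).
\]
Its off-diagonal part has Frobenius norm at most
$O(\mu)(\normf{\Delta^\top U}+\normf{\Gamma^\top V})=O(\mu\beta\gamma)$. Since $U_i$ and $\hat U_i$
are unit vectors, $\iprod{\Delta_i,U_i}=-\norm{\Delta_i}^2/2$, and likewise for $\Gamma$. So its
diagonal part has Frobenius norm $O(\delta\gamma)$. Using $\norm{W\Lambda}=O(\beta)$, we conclude
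that $\normf{W\Lambda F^\top\hat Z}=O(\mu\beta^2+\delta\beta)\gamma$. This is $o(1)\gamma$ by
\eqref{eq:sizes}.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
The three Frobenius errors start below $\delta\sqrt n\le n$. By Lemma~\ref{lem:als} and its two
symmetric versions, each round of step (c) at least halves the largest of them. At the end they are
all at most $\gamma:=\eta/n^3$.

Let $P,Q$ be the normalizations of $A[I,[r]]$ and $A[J,[r]]$. By Lemma~\ref{lem:static}(d), the
vectors $U_i[I]$ and $V_i[J]$ have norm at least $n^{-1/2}$. Fact~\ref{fact:la}(c) then bounds
$\normf{\hat P-P}$ and $\normf{\hat Q-Q}$ by $2\sqrt n\gamma$. Hence
$F=\hat P\odot\hat Q-P\odot Q$ has $\normf F\le4\sqrt n\gamma$. By Lemma~\ref{lem:static}(c), the
singular values of $\hat Z=\hat P\odot\hat Q$ are at least $0.8$.

In step (d) we have $M=Y(P\odot Q)^\top$, where $Y_i=\norm{a_i[I]}\norm{a_i[J]}\,a_i$. Thus
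$1/n\le\norm{Y_i}\le1$ and $\norm Y\le\sqrt n$. As in \eqref{eq:ls},
\[
\normf{M\hat Z(\hat Z^\top\hat Z)^{-1}-Y}\le\norm Y\normf F/0.8\le5n\gamma .
\]
By Fact~\ref{fact:la}(c), the $i$-th output is within $10n^2\gamma\le\eta$ of $a_i$.
\end{proof}

\section{Implementation and running time analysis}\label{sec:time}

Call a matrix product \emph{basic} if its three dimensions are, in some order, $\tO(n^{2/3})$,
$\tO(n)$ and $\tO(n^{4/3})$. The function $\omega(a,b,c)$ is symmetric, positively homogeneous and
subadditive \cite{LR83}. So a basic product costs $n^{\tau+o(1)}$. We have $\tau\ge7/3$, because
one of the three matrices has $n^{7/3}$ entries. Adding the three cyclic shifts of $(2/3,1,4/3)$
shows that $\tau\ge\omega(1,1,1)$. Hence the following also cost $n^{\tau+o(1)}$:
\begin{itemize}
\item any computation with $\tO(n^{7/3})$ operations;
\item a matrix product all of whose dimensions are $\tO(n)$;
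\item the inversion of a positive definite matrix of order $\tO(n)$, by the usual block recursion.
\end{itemize}
With schoolbook algorithms, all of these tasks and all basic products cost $\tO(n^3)$. Recall that
$m$ and $|\Omega|$ are $\tO(n^{2/3})$ and that $|\Pi|=\tO(n^{1/3})$.

\begin{lemma}\label{lem:time-clean}
A cleaning step on all the matrices $X_p$ can be done with two basic products.
\end{lemma}
\begin{proof}
Arrange the entries $S_e(u,b)$ in a matrix with rows $(e,u)\in B_3\times\Omega$ and columns
$b\in B_1$. Multiply it by the matrix with rows $b\in B_1$, columns $(p,b')\in\Pi\times B_2$ and
entries $X_p(b,b')$. The dimensions are $m|\Omega|$, $m$ and $m|\Pi|$, so this product is basic.

Rearrange the result to have rows $(p,u)$ and columns $(e,b')$. Multiply it by the matrix with rows
$(e,b')$, columns $v\in\Omega$ and entries $S_e(b',v)$. The dimensions are $|\Pi||\Omega|$, $m^2$
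and $|\Omega|$, so this product is basic too. It yields \eqref{eq:clean} for every $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The algorithm reads $|\Omega|^3+d|I||J|=\tO(n^2)$ entries, since $d\le n$.

\emph{Powering and isolation.} There are $O(\ell^2)$ cleaning steps, covered by
Lemma~\ref{lem:time-clean}. Done naively, Step~1(a) costs $O(|\Pi||\Omega|^2m)=\tO(n^{7/3})$ per
round, and Step~2(b) costs $O(|\Pi|^3|\Omega|m)=\tO(n^{7/3})$ per round.

\emph{Selection and power iteration.} There are $\tO(n)$ vectors $x$. Forming all the products
$x[B_1]\otimes x[B_2]$ takes $\tO(n^{7/3})$ operations. One basic product then gives all the
vectors $\bS(\cdot,x[B_1],x[B_2])$, from which the values $\sigma(x)$ follow. The cosines come from
one product with all dimensions $\tO(n)$, and the greedy selection takes $\tO(n^2)$ comparisons.

\emph{Least squares.} There are $O(\log(n/\eta))$ updates. Each forms $\hat Z$ in $\tO(n^{7/3})$
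operations and computes the basic product $M\hat Z$. It then computes
$\hat Z^\top\hat Z=(\hat U^\top\hat U)\circ(\hat V^\top\hat V)$, inverts it, and multiplies
$M\hat Z$ by the inverse. In these last operations all dimensions are $\tO(n)$.

\emph{Extension.} All dimensions are $\tO(n)$, because $d\le n$ and $|I||J|=\tO(n)$.
\end{proof}

\appendix

\section{Concentration bounds}\label{app:conc}

\begin{theorem}[{\cite[Theorem 5.62]{Ver12}}]\label{thm:columns}
Let $Z$ be an $N\times r$ matrix with $N\ge r$. Suppose its columns are independent unit vectors
with $\E Z_iZ_i^\top=\Id/N$. Then
\[
\E\norm{Z^\top Z-\Id}=O\bigl(\sqrt{q\log r}\bigr),\qquad\text{where }
q=\E\max_i\sum_{j\ne i}\iprod{Z_i,Z_j}^2 .
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Write $a_i=z_i/\norm{z_i}$ with independent standard Gaussian vectors $z_i$. By Bernstein's
inequality and a union bound, with high probability
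\[
\bigl|\iprod{z_i[K],z_j[K]}-|K|\cdot\mathbf 1_{i=j}\bigr|=O\bigl(\sqrt{|K|\ell}\bigr)
\]
for all $i,j$, whenever $K$ is a block, $I$, $J$ or $[d]$. Since $m\le d\le n$, this gives (a)
and (d).

A standard Gaussian $m\times r$ matrix has norm at most $\sqrt m+\sqrt r+\sqrt n/2\le2.5\sqrt n$,
except with probability $2e^{-n/8}$ \cite[Corollary 5.35]{Ver12}. Together with
$\norm{z_i}^2=(1\pm o(1))d$, this gives (b).

For (c), the columns of $P$ and $Q$ are all independent and uniform on their unit spheres. So
$Z=P\odot Q$ satisfies the hypotheses of Theorem~\ref{thm:columns} with $N=|K||K'|$. Inner products
of independent uniform unit vectors are subgaussian, which gives
$\E\max_{i\ne j}\iprod{P_i,P_j}^2=O(\ell/|K|)$, and likewise for $Q$. By independence
$q=O(n\ell^2/N)$. Therefore
\[
\E\norm{Z^\top Z-\Id}=O\bigl(\sqrt{n\ell^3/N}\bigr).
\]
This is $O(n^{-1/6})$ for each of the $O(\ell^4)$ pairs of blocks, and $O(\ell^{-1/2})$ for
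$(I,J)$. By Markov's inequality and a union bound, with high probability
$\norm{Z^\top Z-\Id}\le0.1$ for all these pairs.
\end{proof}

\section{Fast matrix multiplication}\label{app:mm}

The results quoted here are used only to put numbers on the exponents. Building on \cite{Ope26},
the following bounds were proved over fields of characteristic zero:
\begin{align*}
\omega(s,1,1)&\le1+s+\frac1{4s}&&\text{for }s\ge1&&\text{\cite[Corollary 1.2]{Uzn26}},\\
\omega(1,b,c)&=1+b&&\text{for }0<b\le1\text{ and }0\le c\le\frac b{1+b}&&\text{\cite{AvdBZ26}}.
\end{align*}
Since $(2,\frac32,1)=0.4\cdot(1.7,1,1)+1.32\cdot(1,\frac56,\frac5{11})$, homogeneity and
subadditivity give
\[
\omega(2,\tfrac32,1)\le0.4\Bigl(2.7+\frac1{6.8}\Bigr)+1.32\cdot\frac{11}6=\frac72+\frac1{17}<3.559 .
\]
Hence $\tau=\frac23\,\omega(2,\frac32,1)<2.373$. We have not tried to extract the best constant,
and any better bound on $\omega(2,\frac32,1)$ carries over to Theorem~\ref{thm:main}. The older
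bound $\omega(2,1,1)\le3.250035$ of \cite{ADV25} already gives $\omega(2,\frac32,1)<3.751$.

For comparison, the exponent of \cite{DdLST22} at rank $d^{3/2}/\polylog d$ is
$2\omega(\frac74,1,1)$. It is at least $5.5$, and the first bound above puts it below $5.79$.

\end{document}
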